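# The Exact Price of Unpredictable Task Sizes in Timely CPU Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A processor that computes status updates can trade power for freshness by sleeping between tasks and by scaling its speed within them. Zhou, Zhang, Yang and Yates posed two versions of the problem of minimizing the average age of information (AoI) under an average power budget. With predictable task size (PTS), the size of a task is revealed when it starts. With unpredictable task size (UTS), it is revealed when the task ends. We determine exactly how far apart the two optima can be in their model, which has one source, one non-preemptive processor, bounded i.i.d. task sizes, and power $s^\kappa$ at speed $s$, with $\kappa\ge3$. Over all size distributions, budgets and intervals of allowed speeds, the supremum of the ratio of the optimal UTS age to the optimal PTS age is
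$$\rho=(1+1/\kappa)\,2^{-1/\kappa}<1.0583 .$$
The upper bound is achieved by an explicit rule with two tuned parameters. The rule sleeps until the age reaches a threshold. It then draws power proportional to the larger of the starting age and the elapsed service time, clipped to the speed limits. Without speed limits, we also show that both optimal ages are determined within absolute constants by the budget and the moment of order $2\kappa/(\kappa+1)$ of the task size.

## I. Introduction

### A. Background

The age of information measures the time since the generation of the freshest update that a monitor has received [2]. When each update must be computed before it is delivered, the age depends on how the processor is run. A faster clock shortens the computation, but power grows at least cubically with the clock frequency.

Zhou, Zhang, Yang and Yates [1] formulated this tradeoff as a constrained semi-Markov decision process (SMDP). Their study is organized around whether the scheduler learns the size of a task at its start (PTS) or at its completion (UTS). For each case they give a value-iteration algorithm with four nested loops and describe the optimal policy through fixed-point equations. They compare the two cases numerically.

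This leaves open how much knowledge of the task size can be worth. A UTS scheduler must choose a speed without knowing whether the task will turn out tiny or enormous, so one might expect its loss to grow with the range of sizes. It also leaves open whether any simple policy is provably close to optimal. We answer both questions.

### B. Contributions

All results concern the single-source, non-preemptive model of [1], with i.i.d. sizes and $\kappa\ge3$.

- *A near-optimal explicit policy:* For every bounded size distribution, budget and speed interval, a two-parameter UTS policy has age at most $\rho$ times the optimal **PTS** age (Theorem 1). One rule therefore solves both SMDPs of [1] to within 5.83%.
- *The exact value of task-size information:* On truncated Pareto sizes without speed limits, the ratio of the two optima tends to $\rho$ (Theorem 2). Hence no UTS policy, however elaborate, has a better worst-case guarantee against PTS.
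- *The age–power law:* Without speed limits, both optimal ages are within absolute constants of $\|X\|_p\bar P^{-1/\kappa}$. Here $X$ is the task size, $\bar P$ is the budget, and $p=2\kappa/(\kappa+1)$ (Theorem 3). This result allows unbounded sizes.

## II. Related Work

### A. Age of Information

Sun *et al.* [3] proved that threshold waiting is optimal for i.i.d. service times that the scheduler cannot control. The same waiting structure appears in [1], and our policy uses it. Saurav and Vaze [4] studied competitive speed scaling under a peak-age constraint, with arbitrary packet generation times. Ramani, Seskar and Yates [5] optimized constant service rates for multi-step processing under a power budget. Li, İnce and Uysal [6] treat heavy-tailed service by preemption, which is not available here. *These works do not bound the gap between the PTS and UTS optima.*

### B. CPU Scheduling

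Speed scaling with deadlines goes back to Yao, Demers and Shenker [7]. That a task of unknown size should accelerate as it runs is due to work on stochastic voltage scaling [8], [9]. For flow time plus energy, good algorithms set the power according to the number of waiting jobs [10], [11], and our rule is an age analogue of that idea. Competitive algorithms that do not know job sizes were given by Chan *et al.* [12] and Azar *et al.* [13]. The latter construct theirs from a size-aware algorithm. *In these problems the jobs arrive exogenously, whereas an age-minimizing scheduler creates its own tasks and each service time sets the state for the next task.*

## III. System Model

We use the model of [1].

*Notation:* Let $\alpha\in(1,2]$ be the velocity saturation constant of [1], and put
$$\kappa=\frac{\alpha+1}{\alpha-1}\ge3,\qquad m=\kappa-1,\qquad \delta=\frac1\kappa,\qquad \epsilon=1-\delta,$$
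$$\beta=\frac1{1+\delta},\qquad p=2\beta=1+\frac1\alpha,\qquad \rho=(1+\delta)2^{-\delta}.$$

### A. Tasks, Speed and Power

Task $n$ consists of $X_n$ batches. The $X_n$ are i.i.d. copies of a variable $X\in\{1,\dots,b\}$, and $\bar F(j)=\Pr[X\ge j]$. We take $b<\infty$ except in Theorem 3.

A batch executed in time $\tau$ uses energy $\tau^{-m}$. Thus power $q$ gives speed $q^\delta$. Sleeping is free. Batch times lie in a nonempty interval $I=[\tau_{\min},\tau_{\max}]\cap(0,\infty)$. The case $\tau_{\min}=0$, $\tau_{\max}=\infty$ is called *no speed limits*. We write $[q]$ for $q$ clipped to the power range $[P_-,P_+]=[\tau_{\max}^{-\kappa},\tau_{\min}^{-\kappa}]$.

### B. Scheduling Decisions

Let $L_n$ and $W_n$ be the duration and energy of task $n$, and let $L_0>0$ be the initial age. After task $n-1$ the age is $L_{n-1}$. The scheduler sleeps until the age reaches a level $T_n\ge L_{n-1}$, chosen before $X_n$ is revealed. It then generates task $n$ and runs it to completion.

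A PTS policy sees $X_n$ before choosing the batch times. A UTS policy chooses the batch times $\tau_{n,1},\tau_{n,2},\dots$ without seeing $X_n$. Both may use the distribution of $X$, the entire past and randomization. We require $\mathbb ET_n<\infty$ for each $n$.

### C. Problem Formulation

With $A_n=T_nL_n+T_n^2/2$ and $\Sigma_N=\sum_{n\le N}\mathbb ET_n$, the average age and power of a policy $\pi$ are
$$\Delta(\pi)=\limsup_{N\to\infty}\frac{\sum_{n\le N}\mathbb EA_n}{\Sigma_N},\qquad P(\pi)=\limsup_{N\to\infty}\frac{\sum_{n\le N}\mathbb EW_n}{\Sigma_N}.$$
For a budget $\bar P>0$, let $\gamma_{\rm PTS}\le\gamma_{\rm UTS}$ be the infima of $\Delta(\pi)$ over the two policy classes subject to $P(\pi)\le\bar P$. Jensen's inequality gives, as in [1, Lemma 1],
$$W_n\ge X_n^\kappa L_n^{-m}.\tag{1}$$

## IV. The Price of Unpredictability

### A. The Ramp Policy

The *ramp policy* with parameters $\theta,c>0$ does the following.

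1. It starts task $n$ at age $T_n=\max(\theta,L_{n-1})$.
2. After the task has run for time $t$, it draws power $[\,c\max(T_n,t)\,]$.

The first $x$ batches therefore take the time $\Lambda(T_n,c,x)$ defined by
$$\int_0^{\Lambda(T,c,x)}[\,c\max(T,t)\,]^\delta\,dt=x .$$
The model requires a constant speed within each batch. We meet this requirement by setting $\tau_{n,j}=\Lambda(T_n,c,j)-\Lambda(T_n,c,j-1)$. This keeps every completion time, respects the speed limits, and by Jensen's inequality does not increase the energy.

Let $\Delta(\theta,c)$ be the average age of the ramp policy. Let $P(\theta,c)$ be the average power of its continuous profile, which bounds that of the batch implementation.

**Lemma 1 (Stability).** *The averages $\Delta(\theta,c)$ and $P(\theta,c)$ exist as finite limits and do not depend on $L_0$. If $\theta$ and $c$ each change by a factor of at most $e^\nu$, then $\Delta(\theta,c)$ changes by a factor of at most $e^{3\nu}$ and $P(\theta,c)$ by a factor of at most $e^{5\nu}$.*

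*Proof:* See Appendix A. ∎

### B. Main Results

**Theorem 1 (Near-Optimality).** *For every $\alpha\in(1,2]$, every distribution on $\{1,\dots,b\}$, every speed interval and every $\bar P>0$, there are $\theta,c>0$ such that*
$$P(\theta,c)\le\bar P\qquad\text{and}\qquad \Delta(\theta,c)\le\rho\,\gamma_{\rm PTS}.$$
*In particular, $\gamma_{\rm UTS}\le\rho\,\gamma_{\rm PTS}$.*

*Proof:* See Section V-C. ∎

The parameters depend on the instance. Tuning them is a search over two scalars, and Lemma 1 bounds the effect of searching on a grid. Theorem 1 also limits the value of any noisy estimate of the current task's size obtained when the task starts, because a PTS policy can simulate such an estimate.

**Theorem 2 (Sharpness).** *Suppose there are no speed limits and $\bar F(j)=j^{-p}$ for $1\le j\le b$. For every $\alpha\in(1,2]$ and $\bar P>0$,*
$$\lim_{b\to\infty}\frac{\gamma_{\rm UTS}}{\gamma_{\rm PTS}}=\rho .$$

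*Proof:* See Appendix E. ∎

**Corollary 1 (Price in Power).** *Without speed limits, a ramp policy with power at most $\rho^\kappa\bar P$ achieves the optimal PTS age for budget $\bar P$. The factor $\rho^\kappa=\frac12(1+1/\kappa)^\kappa<e/2$ cannot be lowered for any class of UTS policies.*

*Proof:* Dividing all times by $k$ maps ramp policies to ramp policies. It divides the age by $k$ and multiplies the power by $k^\kappa$. Apply this with $k=\rho$ in Theorem 1. The lower bound (13) used for Theorem 2 is proportional to $\bar P^{-1/\kappa}$, which gives sharpness. ∎

| $\alpha$ | $\kappa$ | worst-case age ratio $\rho$ | worst-case power ratio $\rho^\kappa$ (no speed limits) |
|---|---|---|---|
| 2 | 3 | 1.0583 | 32/27 |
| 1.5 | 5 | 1.0447 | 1.244 |
| 1.3 | 23/3 | 1.0327 | 1.280 |

**Theorem 3 (Age–Power Law).** *Suppose there are no speed limits, and let $X$ have any distribution on the positive integers. With $\|X\|_p=(\mathbb EX^p)^{1/p}$,*
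$$\tfrac12\|X\|_p\bar P^{-\delta}\le\gamma_{\rm PTS}\le\tfrac32\|X\|_p\bar P^{-\delta},\qquad \gamma_{\rm PTS}\le\gamma_{\rm UTS}\le\tfrac32\rho\,\|X\|_p\bar P^{-\delta}.$$

*Proof:* See Appendix E. ∎

At constant speed the age is infinite whenever $\mathbb EX^2=\infty$, since $A_{n+1}\ge L_n^2/2$. With unlimited speed scaling it is finite exactly when $\mathbb EX^{1+1/\alpha}<\infty$. So speed scaling can improve the age by an unbounded factor, while knowing the sizes adds at most a few percent.

## V. Average-Cost Analysis

As in [1], we price energy with a multiplier $\lambda$ and remove the ratio in the objective by Dinkelbach's transformation [14]. We construct a solution $R$ of the PTS optimality equation and control its curvature. We then show that the ramp policy, run on a processor that is $\rho$ times faster, does at least as well as the PTS policy on every task when costs are measured with $R$. Slowing time by the factor $\rho$ returns us to the real processor.

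### A. The PTS Value Function

Let $\mathcal K$ be the set of nondecreasing 1-Lipschitz functions $r:[0,\infty)\to[0,\infty)$ with $r(0)=0$. It is convex, and compact under locally uniform convergence. For $r\in\mathcal K$, $\lambda>0$ and $T>0$, put $R(y)=\int_0^yr$ and define
$$\Phi(T,x)=\min_{\tau\in I}\{Tx\tau+\lambda x\tau^{-m}+R(x\tau)\},\qquad G(T)=\mathbb E\,\Phi(T,X),$$
$$g=\min_{T>0}\Big\{\frac T2+\frac{G(T)}T\Big\},\qquad Q(T)=\frac{T^2}2-gT+G(T).\tag{2}$$

**Lemma 2 (Curvature).** *The minimum defining $g$ is attained at a unique $\theta>0$. We have $Q\ge0$ and $Q(\theta)=Q'(\theta)=0$. For $\theta\le T_1\le T_2$,*
$$T_2-T_1-\frac\theta2\ln\frac{T_2}{T_1}\le Q'(T_2)-Q'(T_1)\le T_2-T_1 .\tag{3}$$
*The function $r^+(y)=Q'(\max(\theta,y))$ belongs to $\mathcal K$, and $(\theta,r^+)$ depends continuously on $(r,\lambda)$.*

*Proof:* See Appendix B. ∎

Call $(r,\lambda)$ *consistent* if $r^+=r$. In that case $R$ solves the optimality equation
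$$R(y)=\min_{T\ge y}Q(T)=Q(\max(\theta,y)).\tag{4}$$
This solution is convex even under speed limits. That differs from the numerical example in [1, Fig. 4], and we do not use any structural claim from [1].

For a consistent pair, $T\ge\theta$ and $L>0$, consider the marginal cost of delay $u=T+r(L)$. By (3) and $0\le r(L)\le L$,
$$T\le u\le T+L,\qquad\text{and}\qquad u\ge L-\frac T2\ln\frac LT\ \text{ if }L>T .\tag{5}$$

### B. A Comparison on Each Task

When time costs $u$ per unit, the least cost of one batch is
$$h(u)=\min_{\tau\in I}\{u\tau+\lambda\tau^{-m}\}.$$
The minimizer is $\tau(u)=[u/(m\lambda)]^{-\delta}$. The following inequality is the core of the proof.

**Lemma 3 (Ramp Inequality).** *Let $T,L,u>0$ satisfy (5), and put $q(t)=[\,2\max(T,t)/(m\lambda)\,]$. Then*
$$uL+\lambda\int_0^Lq(t)\,dt\le\rho\,h(u)\int_0^Lq(t)^\delta\,dt .$$

*Proof:* See Appendix C. ∎

Without speed limits, equality is approached both as $L/T\to0$ and as $L/T\to\infty$. The factor 2 in $q$ lets one constant serve for very short and very long tasks. The lemma says that no intermediate task is worse.

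For any $(r,\lambda)$, let $\Delta_{r,\lambda}$ and $P_{r,\lambda}$ be the age and power of the ramp policy with parameters $\big(\rho\theta,\ 2/(\rho m\lambda)\big)$, where $\theta$ comes from Lemma 2.

**Proposition 1.** *If $(r,\lambda)$ is consistent, then every PTS policy $\pi$ satisfies*
$$\frac{\Delta_{r,\lambda}}\rho+\lambda P_{r,\lambda}\le g\le\Delta(\pi)+\lambda P(\pi).$$

*Proof:* See Appendix D. ∎

### C. Proof of Theorem 1

A constant speed with long enough sleeps gives a policy $\pi_0$ with finite age and $P(\pi_0)\le\bar P/2$. Fix $\lambda_1>2\Delta(\pi_0)/\bar P$ and $\lambda_0\in(0,\lambda_1)$. Consider the map
$$(r,\lambda)\mapsto\Big(r^+,\ \min\big\{\lambda_1,\max\{\lambda_0,\ \lambda+P_{r,\lambda}-\bar P\}\big\}\Big).$$
By Lemmas 1 and 2, it sends $\mathcal K\times[\lambda_0,\lambda_1]$ continuously into itself. The Schauder–Tychonoff theorem [15] states that a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. Let $(r,\lambda)$ be one. It is consistent.

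If $P_{r,\lambda}>\bar P$, then $\lambda=\lambda_1$. Proposition 1 then gives $\lambda_1\bar P<\Delta(\pi_0)+\lambda_1\bar P/2$, a contradiction. Hence $P_{r,\lambda}\le\bar P$, with equality unless $\lambda=\lambda_0$. Taking the infimum over feasible $\pi$ in Proposition 1 gives
$$\Delta_{r,\lambda}\le\rho\big(\gamma_{\rm PTS}+\lambda(\bar P-P_{r,\lambda})\big).\tag{6}$$
If $P_{r,\lambda}=\bar P$ for some choice of $\lambda_0$, we are done. Otherwise $\lambda=\lambda_0$ for every choice, and we let $\lambda_0\to0$.

*Case $\tau_{\min}=0$.* Applying Proposition 1 to zero-wait policies with high constant speed shows that $g\to0$. Hence $\Delta_{r,\lambda}\to0$. Theorem 3, whose proof is independent of this one, gives $\gamma_{\rm PTS}>0$, since speed limits only restrict the policies. A small enough $\lambda_0$ therefore suffices.

*Case $\tau_{\min}>0$.* Once $c\tau_{\min}\ge P_+$, a ramp policy runs every task after the first at top speed. Its averages then depend only on $\theta'$, the larger of its threshold and $\tau_{\min}$. So we may fix one such $c$ and use the threshold $\theta'$. The age is at least $\theta'/2$, so $\theta'$ stays bounded by (6). By Lemma 1 and (6), any limit point of $\theta'$ gives the required policy. ∎

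## VI. Conclusions

In the timely CPU scheduling model of [1], not knowing task sizes costs a factor of at most $(1+1/\kappa)2^{-1/\kappa}$ in average age, and this factor is exact in the worst case. A threshold on the age and a linear power ramp achieve it.

Our proof uses a single source, independent sizes and a power law on an interval of speeds. We do not know the exact price for several sources, for correlated sizes, or for a discrete set of speeds.

## Appendix A: Proof of Lemma 1

Compare one task under $(T,c)$ and $(T',c')$, and let $d=|\ln(T/T')|+|\ln(c/c')|$. At each elapsed time, the two speeds differ by a factor of at most $e^{\delta d}$. The work done is a convex function of elapsed time that vanishes at zero. Hence the times $\Lambda$ also differ by a factor of at most $e^{\delta d}$.

The energy of a task of size $x$ is
$$\int_0^x[\,c\max(T,\Lambda(T,c,y))\,]^{\epsilon}\,dy ,$$
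so the two energies differ by a factor of at most $e^{2d}$.

For fixed parameters, $T_n$ stays in a compact subset of $(0,\infty)$, because $L_n\le b[c\theta]^{-\delta}$. The random map $T_n\mapsto T_{n+1}$ contracts logarithmic distance by the factor $\delta$. Couple the chain started from $T_1$ with the chain started from a copy of $T_2$, using the same task sizes. This shows that successive values of $\mathbb ET_n$, $\mathbb EA_n$ and $\mathbb EW_n$ differ by $O(\delta^n)$, so these sequences converge. The same coupling shows that the limits do not depend on $L_0$.

Finally, run two parameter pairs on the same tasks, and let $d_n=|\ln(T_n/T_n')|$. Then $d_1\le\nu$ and $d_{n+1}\le\max\{\nu,\delta(d_n+\nu)\}$, so $d_n\le\nu$ for all $n$. The quantities $T_n,L_n,A_n,W_n$ thus differ by factors of at most $e^\nu,e^\nu,e^{2\nu},e^{4\nu}$ respectively. The claim follows. ∎

## Appendix B: Proof of Lemma 2

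By convexity, the optimal duration $\ell=\ell(T,x)$ in $\Phi(T,x)$ is the root of
$$\ell-x\,\tau\big(T+r(\ell)\big)=0 .$$
The left side is continuous, strictly increasing in $\ell$, and nondecreasing in $T$. So $\ell$ is unique, nonincreasing in $T$, and jointly continuous in $(T,r,\lambda)$. Let $w(T,x)=x^\kappa\ell^{-m}$ be the corresponding energy, and let $\bar\ell(T)=\mathbb E\,\ell(T,X)$. The envelope theorem gives $G'=\bar\ell$.

The function minimized in (2) is at least $T/2+h(T)/T$. This tends to infinity as $T\to0$ and as $T\to\infty$, uniformly in $r$ and locally uniformly in $\lambda$. So a minimizer exists. Let $\theta$ be any minimizer. Then $Q\ge0$ and $Q(\theta)=Q'(\theta)=0$. The first-order condition reads
$$\frac{\theta^2}2=G(\theta)-\theta G'(\theta)=\mathbb E\big[\lambda w(\theta,X)+R(\ell(\theta,X))\big]\ge\lambda\,\mathbb E\,w(\theta,X).\tag{7}$$

Fix $x$ and $\theta\le T_1\le T_2$, and write $\ell_i=\ell(T_i,x)$. Since $\ell_2\le\ell_1$,
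$$T_2+r(\ell_2)\le\frac{T_2}{T_1}\big(T_1+r(\ell_1)\big).$$
Also $\tau(ku)\ge k^{-\delta}\tau(u)$ for $k\ge1$. Hence $\ell_2\ge(T_1/T_2)^\delta\ell_1$, and
$$0\le\ell_1-\ell_2\le\delta\,\ell(\theta,x)\ln(T_2/T_1).$$

If the task runs at top speed at $T=\theta$, then $\ell_1=\ell_2$. Otherwise its power at $T=\theta$ is at least $\theta/(m\lambda)$, so $\ell(\theta,x)\le m\lambda w(\theta,x)/\theta$. Averaging over $X$ and using (7) and $m\delta<1$ gives
$$0\le\bar\ell(T_1)-\bar\ell(T_2)\le\frac\theta2\ln\frac{T_2}{T_1}.$$
Since $Q'(T)=T-g+\bar\ell(T)$, this proves (3).

By (3), $Q'$ is strictly increasing and 1-Lipschitz on $[\theta,\infty)$. Thus $r^+\in\mathcal K$, and no minimizer exceeds $\theta$. As $\theta$ was an arbitrary minimizer, it is unique.

Uniqueness, joint continuity and the uniform growth noted above imply that $\theta$ and $g$ are continuous in $(r,\lambda)$. So is each value $r^+(y)$. On $\mathcal K$, pointwise convergence is locally uniform, which completes the proof. ∎

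## Appendix C: Proof of Lemma 3

### A. Preliminaries

We first show that, for $0<\delta\le1/3$,
$$\rho-1\ge0.27\,\delta\,4^{-\delta}\ge\frac{\epsilon\delta}4 .\tag{8}$$
The first inequality is equivalent to $1-(2^\delta-1)/\delta\ge0.27\cdot2^{-\delta}$. The left side is concave and the right side is convex, so it suffices to check the endpoints. There we have $1-\ln2>0.27$ and $0.2202>0.2143$. The second inequality follows from $\epsilon4^\delta=4\epsilon4^{-\epsilon}\le4/(e\ln4)<1.08$. We also use $e^y-1\ge y^2$ for $y\ge0$.

Let $t$ be uniform on $[0,L]$. In this appendix, $\mathbb E$ averages over $t$. Put
$$V=\frac{2\max(T,t)}u,\qquad k_\pm=\frac{m\lambda P_\pm}u,$$
and let $\langle\cdot\rangle$ denote clipping to $[k_-,k_+]$. With $q_*=[u/(m\lambda)]$ we have $h(u)=(u+\lambda q_*)q_*^{-\delta}$. Dividing the claimed inequality by $L(u+\lambda q_*)$ turns it into $\mathbb E\xi\le0$, where
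$$\xi=1-\omega+\omega z-\rho z^\delta,\qquad z=\frac{\langle V\rangle}{\langle1\rangle},\qquad\omega=\frac{\langle1\rangle}{m+\langle1\rangle}.$$
We prove this for arbitrary $k_-\le k_+$. Condition (5) and $V$ are invariant under a change of time unit, so we set $T=1$.

Define
$$\varphi(v)=\epsilon+\delta v-\rho v^\delta,\qquad D(y)=\epsilon+\delta y-y^\delta .$$
The function $\varphi$ is convex and decreasing on $(0,1]$, with $\varphi(1)=1-\rho$ and $\varphi(2)=0$. Direct integration gives
$$\int_0^y\varphi(2t/u)\,dt=y\,D(y/u).$$
Since $D(1)=D'(1)=0$ and $D''(y)=\epsilon\delta y^{\delta-2}$, comparing second derivatives gives
$$D(y)\le\frac{\epsilon\delta(y-1)^2}{2\min(y,1)}.\tag{9}$$

Suppose $u<L$, so that $L>1$. By (5),
$$u\ge L-\tfrac12\ln L\ge\tfrac12(L+1)\ge\sqrt L .$$
Hence $L-u\le\frac12\ln L\le\ln u$. Also $L/u\le(1-\frac1{2e})^{-1}<\frac54$. With (9), this gives
$$uL\,D(L/u)\le\tfrac58\,\epsilon\delta\ln^2u\qquad(u<L).\tag{10}$$

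### B. The Four Cases

*Case 1: no clipping.* Here $\xi=\varphi(V)$. If $L\le1$, then $V=2/u\in[1,2]$, so $\varphi(V)\le0$. If $L>1$, integration gives
$$uL\,\mathbb E\varphi(V)=uL\,D(L/u)-\delta(u^\epsilon-1).$$
For $u<L$, the right side is nonpositive by (10), because $u^\epsilon-1\ge\epsilon^2\ln^2u\ge\frac23\epsilon\ln^2u$. For $u\ge L$, put $d=u-L\in[0,1]$. Then (9) gives
$$uL\,D(L/u)\le\epsilon\delta d^2/2\le\epsilon\delta\ln(1+d)\le\epsilon\delta\ln u\le\delta(u^\epsilon-1).$$

*Case 2: $k_+\le1$.* Write $k=k_+$. Then $\min(V/k,1)\le z\le1$ and $\delta k\le\omega\le\delta$. We have $\xi=1-\rho+\psi(z)$, where
$$\psi(z)=\rho(1-z^\delta)-\omega(1-z)$$
is convex and decreasing on $[0,1]$, with $\psi(1)=0$.

We claim that
$$\mathbb E(y-V)^+\le0.27\,y^2\qquad(0<y\le1).\tag{11}$$
Let $v_0=2/u$ be the least value of $V$. If $v_0\ge y$, the left side is zero. Otherwise $u\le1+L$ gives $2L/u\ge2-v_0>y$, and
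$$\mathbb E(y-V)^+=\frac u{2L}\cdot\frac{y^2-v_0^2}2\le y^2\,\frac{1-v_0^2}{2(2-v_0)}\le(2-\sqrt3)\,y^2 .$$
This proves (11).

For $a\in(0,1]$, (11) yields
$$\mathbb E(a-V/k)^+\le0.27\,ka^2=0.54\,k\int_0^1(a-z)^+dz .$$
The function $\psi(\min(\cdot,1))$ is a nonnegative mixture of the functions $(a-\cdot)^+$ with $a\in(0,1]$. Therefore
$$\mathbb E\psi(z)\le0.54\,k\int_0^1\psi=0.54\,k\Big(\delta2^{-\delta}-\frac\omega2\Big)\le0.54\,\delta k\Big(2^{-\delta}-\frac k2\Big)\le0.27\,\delta4^{-\delta}.$$
By (8), $\mathbb E\xi\le0$.

*Case 3: $k_-\le1<k_+$.* Here $\xi=\varphi(\langle V\rangle)\le\varphi(\min(V,k_+))$, since $\varphi$ decreases on $(0,1]$. As a function of $k\ge1$, the quantity $\mathbb E\varphi(\min(V,k))$ is nonincreasing up to the minimizer of $\varphi$ and nondecreasing afterwards. It is therefore at most the larger of its values at $k=1$ and $k=\infty$. These are nonpositive by Cases 2 and 1.

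*Case 4: $k_->1$.* Write $k=k_-$. Then
$$(\epsilon+\delta k)\,\xi=\epsilon+\delta\langle V\rangle-\rho\,\frac{\epsilon+\delta k}{k^\delta}\,\langle V\rangle^\delta .$$
If $V\le k$, this equals $(1-\rho)(\epsilon+\delta k)\le\varphi(1)$. If $V>k$, it is at most $\varphi(\langle V\rangle)$, because $\epsilon+\delta k\ge k^\delta$. In that event $1<\langle V\rangle\le V$.

By convexity of $\varphi$, it follows that $(\epsilon+\delta k)\xi\le\varphi(V)$ when $V>2$, and that
$$(\epsilon+\delta k)\,\xi\le-(\rho-1)\min(1,2-V)\le-(\rho-1)(1-V^2/4)\qquad(V\le2).$$
If $u\ge L$, then $V\le2$ always, and we are done. If $u<L$, split the integral at $t=u$ to get
$$L(\epsilon+\delta k)\,\mathbb E\xi\le-(\rho-1)\frac{2(u^3-1)}{3u^2}+L\,D(L/u).$$
Now $(u^3-1)/u\ge u^2-1\ge4\ln^2u$. By (8) and (10), the right side is at most
$$\Big(-\frac23+\frac58\Big)\frac{\epsilon\delta\ln^2u}u\le0 .\qquad∎$$

## Appendix D: Proof of Proposition 1

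### A. The Lower Bound for PTS

We may assume that $\Delta(\pi)$ and $P(\pi)$ are finite. Then $\Sigma_N\to\infty$. Otherwise $L_n\to0$ almost surely, and (1) would make $P(\pi)$ infinite.

Let $\mathcal H_n$ be the history up to and including the choice of $T_n$. By (1), every execution of task $n$ satisfies
$$T_nL_n+\lambda W_n+R(L_n)\ge\Phi(T_n,X_n).$$
Since $X_n$ is independent of $\mathcal H_n$, (4) gives
$$\mathbb E\big[A_n+\lambda W_n-gT_n+R(L_n)\,\big|\,\mathcal H_n\big]\ge Q(T_n)\ge R(L_{n-1}).\tag{12}$$
We have $0\le R(L_n)\le L_n^2/2\le A_{n+1}$, so all these expectations are finite. Summing (12) over $n<N$ gives
$$\sum_{n\le N}\mathbb E[A_n+\lambda W_n]\ge g\,(\Sigma_N-\mathbb ET_N).$$
Moreover $\mathbb ET_N\le\sqrt{2\,\mathbb EA_N}=O(\sqrt{\Sigma_N})$. Dividing by $\Sigma_N$ yields $\Delta(\pi)+\lambda P(\pi)\ge g$.

### B. The Upper Bound for the Ramp

Consider an auxiliary processor that has speed $\rho q^\delta$ at power $q$. Run the continuous ramp policy on it with parameters $(\theta,2/(m\lambda))$. Suppose a task of size $x$ starts at age $T\ge\theta$, takes time $L$ and uses energy $W$. With $q(t)$ as in Lemma 3,
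$$x=\rho\int_0^Lq^\delta,\qquad W=\int_0^Lq .$$

Put $u=T+r(L)$. By (5) and Lemma 3, $uL+\lambda W\le xh(u)$. For every $\tau\in I$, convexity of $R$ then gives
$$\begin{aligned}Tx\tau+R(x\tau)+\lambda x\tau^{-m}&\ge TL+R(L)-uL+x(u\tau+\lambda\tau^{-m})\\&\ge TL+R(L)+\lambda W .\end{aligned}$$
Thus $TL+\lambda W+R(L)\le\Phi(T,x)$.

For this policy, the first inequality in (12) is therefore reversed. The second is an equality by (4). The sequence $L_n$ is bounded, so summing over $n$ shows that age plus $\lambda$ times power is at most $g$ on the auxiliary processor.

Now stretch time by the factor $\rho$ while keeping the power levels. The result is the ramp policy with parameters $(\rho\theta,2/(\rho m\lambda))$ on the real processor. The average age is multiplied by $\rho$, and the average power is unchanged. Both averages are limits by Lemma 1. Hence $\Delta_{r,\lambda}/\rho+\lambda P_{r,\lambda}\le g$. ∎

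## Appendix E: Proofs of Theorems 2 and 3

Assume for now that $M=\mathbb EX^p<\infty$. Put
$$U_n=X_n^\beta,\qquad \eta=\frac{\mathbb EX^\beta}{\sqrt M},\qquad a_*=M^{1/p}\bar P^{-\delta}.$$
Note that $\mathbb EU_n^2=M$ and $1/p=1-\epsilon/2$.

### A. Lower Bounds

We first find a constant $K$ such that $K\le(\mathbb E\,U_nL_n)^\epsilon(\mathbb EW_n)^\delta$ for all $n$.

For PTS, (1) gives $X_n^p=U_n^\epsilon X_n\le(U_nL_n)^\epsilon W_n^\delta$. By Hölder's inequality we may take $K=M$.

For UTS, the planned batch times are independent of $X_n$. With $B_j=\mathbb E[X^\beta\mathbf 1_{X\ge j}]$,
$$\mathbb E\,U_nL_n=\sum_jB_j\,\mathbb E\tau_{n,j},\qquad \mathbb EW_n\ge\sum_j\bar F(j)\,(\mathbb E\tau_{n,j})^{-m}.$$
By Hölder's inequality we may take $K=K_{\rm UTS}=\sum_jB_j^\epsilon\bar F(j)^\delta$.

Take a feasible policy with finite age. For each $N$, define $a>0$ and $y\ge0$ by
$$a=\frac{\Sigma_N}N,\qquad y^2a^2=\frac1N\sum_{n\le N}\mathbb E(T_n-a)^2 .$$
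The $N$-task age ratio is at least $a(1+y^2)/2$. Use $L_n\le T_{n+1}$, and apply the Cauchy–Schwarz inequality either to $T_{n+1}-a$ or to $T_{n+1}$. This gives
$$\frac1N\sum_{n<N}\mathbb E\,U_nL_n\le a\sqrt M\,\mu(y),\qquad \mu(y)=\min\big\{y+\eta,\sqrt{1+y^2}\big\}.$$
Feasibility gives $\frac1N\sum_{n<N}\mathbb EW_n\le(\bar P+o(1))\,a$. Hölder's inequality over $n$ now shows that
$$(1-1/N)K\le a\,M^{\epsilon/2}\mu(y)^\epsilon(\bar P+o(1))^\delta .$$
Letting $N\to\infty$, we obtain
$$\Delta(\pi)\ge\frac KM\,a_*\inf_{y\ge0}\frac{1+y^2}{2\mu(y)^\epsilon}.\tag{13}$$

### B. A Family of PTS Policies

For $k>0$ and $\theta\ge0$, run task $n$ at constant speed so that $L_n=kX_n^\beta$, and set $T_n=\max(\theta,L_{n-1})$. Then $W_n=k^{-m}X_n^p$. With $L=kX^\beta$ and $T=\max(\theta,L)$,
$$\Delta=\mathbb EL+\frac{\mathbb ET^2}{2\,\mathbb ET},\qquad P=\frac{k^{-m}M}{\mathbb ET}.\tag{14}$$

### C. Proof of Theorem 2

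The distribution follows the usual near-extremal family for Hardy's inequality [16]: a critical power law on a long range of scales. Summation by parts gives $M\sim p\ln b$ and $\mathbb EX^\beta=O(1)$, so $\eta\to0$ as $b\to\infty$. It also gives
$$B_j=j^{-\beta}+\sum_{i=j+1}^b\big(i^\beta-(i-1)^\beta\big)i^{-2\beta}\ge j^{-\beta}+(j+1)^{-\beta}-(b+1)^{-\beta}.$$
Thus $B_j\ge(2-o(1))j^{-\beta}$ uniformly for $\ln b\le j\le b/\ln b$. Since $\beta\epsilon+p\delta=1$, we get $K_{\rm UTS}\ge(2^\epsilon-o(1))\ln b$. Hence
$$\liminf_{b\to\infty}\frac{K_{\rm UTS}}M\ge\frac{2^\epsilon}p=\rho .$$

Let $\sigma=\min_{y>0}(1+y^2)/(2y^\epsilon)$, attained at $y_0$. As $\eta\to0$, the function $(y+\eta)^\epsilon/(1+y^2)$ converges uniformly to $y^\epsilon/(1+y^2)$. So (13) gives
$$\gamma_{\rm UTS}\ge(\rho\sigma-o(1))\,a_* .$$

In (14), take $\theta=y_0^{-\epsilon}a_*$ and $k=y_0\theta/\sqrt M$. Since $\mathbb ET\ge\theta$, we have $P\le k^{-m}M/\theta=\bar P$. Since $T^2\le\theta^2+L^2$,
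$$\gamma_{\rm PTS}\le\theta\Big(y_0\eta+\frac{1+y_0^2}2\Big)=(\sigma+o(1))\,a_* .$$
Therefore $\liminf\gamma_{\rm UTS}/\gamma_{\rm PTS}\ge\rho$. Theorem 1 gives the reverse bound. ∎

### D. Proof of Theorem 3

Taking $K=M$ and $\mu(y)\le\sqrt{1+y^2}$ in (13) gives $\gamma_{\rm PTS}\ge a_*/2$. This argument uses only (1), which remains true when $X_n$ is replaced by $\min(X_n,b)$. Letting $b\to\infty$ shows that both optimal ages are infinite when $M=\infty$.

For the PTS upper bound, take $k=a_*/\sqrt M$ in (14), so that $\mathbb EL^2=a_*^2$. Since $\mathbb EL\le a_*$, we can choose $\theta\in[0,a_*]$ with $\mathbb ET=a_*$. Then $P=\bar P$. Whenever $T>L$, both are at most $a_*$, so $(T-L)(T+L-2a_*)\le0$ always. Taking expectations gives
$$\mathbb ET^2\le3a_*^2-2a_*\,\mathbb EL .$$
By (14), $\Delta\le\frac32a_*$.

For UTS, keep this $k$, use the threshold $\rho\theta$, and set $\tau_{n,j}=\rho k\big(j^\beta-(j-1)^\beta\big)$. The resulting task durations and starting ages are $\rho$ times those of the PTS policy, apart from the first starting age. Jensen's inequality gives
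$$W_n\le(\rho k)^{-m}\int_0^{X_n}(\beta t^{\beta-1})^{-m}\,dt=(\rho k)^{-m}\,\frac{\beta^{-\kappa}}2\,X_n^p=\rho\,k^{-m}X_n^p ,$$
where we used $\beta^{-\kappa}/2=\rho^\kappa$. The power is therefore at most $\bar P$, and the age is at most $\frac32\rho a_*$. ∎
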